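# Minimal Assumptions for Hierarchical Inference: Near-Optimal Regret for Every Minor-Closed Class of Confidence Sequences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Hierarchical Inference (HI), a device offloads a sample when the confidence of its local model is below a threshold, and it receives feedback only when it offloads. Al-Atat, Datta, Moharir, and Champati asked for the minimal assumptions under which this threshold can be learned with sub-linear regret. We answer the question, and find the optimal rate up to polylogarithmic factors, for every *minor-closed* assumption. Such an assumption is preserved by deleting samples and by applying non-decreasing or non-increasing maps to the confidence values. Confidence values and losses are chosen obliviously and need not be stochastic.

The rate is determined by one order statistic of the confidence sequence $\mathbf z$, its *spiral number* $\sigma(\mathbf z)$. We give an algorithm with polylogarithmic time per round and regret $\tilde O(\sqrt T+\sigma(\mathbf z))$ on every sequence. Conversely, every algorithm has regret $\Omega(\sqrt T+\sigma(\mathbf z))$ on some minor of any length-$T$ sequence $\mathbf z$. We also determine the rate under full feedback. The two rates can differ polynomially: for one minor-closed assumption they are $\tilde\Theta(T^{2/3})$ and $\tilde\Theta(\sqrt T)$.

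**KEYWORDS:** Hierarchical Inference, Online Learning, Branching Experts, Apple Tasting, Pattern Avoidance

## 1 INTRODUCTION

An HI system pairs a small Deep Learning (DL) model on an end device with a large model on a server. The device runs its own model on each sample and computes a confidence value. It then either accepts the local answer or pays to offload the sample. In the HI Learning (HIL) problem [18], the device competes with the best fixed confidence threshold. The problem is difficult because thresholds form a continuum and because an accepted answer is never checked.

Al-Atat et al. [1] related HIL to branching experts and measured its difficulty by $N_T$, the number of distinct confidence values. They proved an $O(T^{2/3}N_T^{1/3})$ upper bound and stated an $\Omega(\sqrt{TN_T})$ worst-case lower bound. Since $N_T$ can equal $T$, they asked for the minimal assumptions that permit sub-linear regret. They offered one sufficient condition: the values are i.i.d. with an atom at the optimal threshold.

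The count $N_T$ cannot settle this question. Continuous i.i.d. values, a monotone drift, and a binary search all have $N_T=T$, but only the last forces linear regret. The difference lies in the order in which the values arrive.

We therefore study assumptions on that order. A *minor* of a sequence is obtained by dropping samples and applying a monotone map. Examples of such maps are recalibration, quantization, and the conversion of a confidence into an uncertainty. A *spiral* is a pattern of repeated values that closes in on a point from both sides. The spiral number $\sigma(\mathbf z)$ measures the largest spiral among the minors of $\mathbf z$. Our contributions, all for oblivious adversaries, are as follows.

- We propose Reinvest-HI, which knows only $T$ and has regret $\tilde O(\sqrt T+\sigma(\mathbf z))$ on every sequence (Theorem 2). It takes polylogarithmic time per round.
- We prove a matching lower bound over the minors of any given sequence (Theorem 1). Hence this one algorithm is minimax optimal, up to polylogarithmic factors, for all minor-closed assumptions at once (Corollary 1).
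- We determine the corresponding rate under full feedback (Theorem 3). The missing feedback can raise the regret from $\tilde\Theta(\sqrt T)$ to $\tilde\Theta(T^{2/3})$ (Corollary 2).
- For assumptions closed only under deletion and order-preserving relabelling, we show that sub-linear regret is possible exactly when simple spirals have length $o(T)$ (Corollary 3).
- As special cases, we obtain regret $\tilde O(\sqrt{TN_T})$ for all sequences and $\tilde O(\sqrt T)$ for arbitrary i.i.d. values (Corollary 4).

Our purpose is to identify the rates. The polylogarithmic factors are large and unoptimized, and the algorithm uses $\tilde O(T)$ memory.

## 2 RELATED WORKS

### 2.1 DL Inference at the Edge

Moothedath et al. [18] introduced HIL, with bounds that depend on the smallest gap between confidence values. Beytur et al. [5] treated several devices by discretizing the values. Chattopadhyay et al. [12] obtained logarithmic regret for finitely many values, assuming stochastic errors and an accuracy that is monotone in the confidence.

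The closest work is [1]. We build on two of its ideas: past values cut the thresholds into groups of clones, and it can help to freeze these groups and restart. We freeze them at every dyadic time scale simultaneously.

### 2.2 Prediction with Expert Advice

***Branching and Restricted Adversaries.*** Branching experts are due to Gofer et al. [14]. With full feedback, regret $\tilde O(\sqrt T)$ is known for i.i.d. inputs [13, 17] and for smoothed inputs with an unknown base measure [6]. Rakhlin et al. [19] bound the regret against constrained adversaries by sequential Rademacher complexities.

Blanchard and Kpotufe [7] and Blanchard et al. [8] characterize learnability when each round's distribution belongs to a given family. Their results cover general hypothesis classes and adaptive adversaries, with full feedback. Our assumptions instead constrain the whole sequence. For example, "at most $N$ distinct values" allows every point mass in each individual round. Pattern avoidance has been used in a similar spirit for search trees and the $k$-server problem [4].

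***One-Sided Feedback.*** The feedback in HIL is that of apple tasting [16]. For unrestricted inputs, Raman et al. [20] showed that it costs only a logarithmic factor in agnostic regret. Corollary 2 shows that this fails for restricted inputs.

***Borrowed Tools.*** Our forecaster combines defensive forecasting [21], product updates [11], and inverse-gap exploration [2]. Section 6 converts forecasts to decisions as in [15]. Stacking learners on residual problems is a form of boosting; see [9]. The new ingredients are the spiral number, the decomposition in Section 4, and the rule that pays for exploration out of past gains.

## 3 SYSTEM MODEL

***Online Algorithm and Losses.*** The device knows an upper bound $T$ on the number of rounds. In round $t$ it sees a confidence value $z_t\in[0,1]$. Accepting costs $\Phi_t\in[0,1]$ and reveals nothing. Offloading costs $\Lambda_t\in[0,1]$ and reveals both costs. The *gain* from offloading is $D_t=\Phi_t-\Lambda_t$. Under *full feedback*, both costs are revealed after every round.

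***Regret Minimization.*** The values $\mathbf z=(z_t)$ and losses $\mathbf J=(\Lambda_t,\Phi_t)_t$ are fixed in advance. A threshold $\theta$ offloads when $z_t<\theta$. With $L_T$ denoting cumulative loss, the regret of an algorithm $\pi$ is
$$R(\pi;\mathbf z,\mathbf J)=\mathbb E[L_T(\pi)]-\min_\theta L_T(\theta).$$
By averaging, our upper bounds apply to any random $(\mathbf Z,\mathbf J)$ that is independent of the algorithm's coins. They then also bound the regret as defined in [1].

***Minors.*** A *minor* of $\mathbf z$ is a sequence $(\varphi(z_{t_1}),\dots,\varphi(z_{t_n}))$, where $t_1<\dots<t_n$ and $\varphi:[0,1]\to[0,1]$ is non-decreasing or non-increasing. An *assumption* is a set $\mathcal A$ of sequences of length at most $T$, at least one of which has length $T$. It is *minor-closed* if it contains all minors of its members. Its minimax regret is
$$R^*(\mathcal A)=\inf_\pi\sup_{\mathbf z\in\mathcal A,\,\mathbf J}R(\pi;\mathbf z,\mathbf J).$$
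We write $R^*_{\rm full}(\mathcal A)$ for the same quantity under full feedback.

***Spirals.*** Let $k\ge1$ and $1\le K\le M$. A *plateau* is a run of $M$ equal values. A $(k,K,M)$-*spiral* consists of $k$ turns, each made of $K$ *high* plateaus followed by one *low* plateau. Every high plateau lies strictly above all later plateaus, and every low plateau lies strictly below all later plateaus. For example, a $(2,2,2)$-spiral is
$$.9,\ .9,\ .8,\ .8,\ .1,\ .1,\qquad .7,\ .7,\ .6,\ .6,\ .2,\ .2 .$$
The *spiral number* is
$$\sigma(\mathbf z)=\max\{k\sqrt{KM}:\ \text{some $(k,K,M)$-spiral is a minor of }\mathbf z\}.$$
Let $\sigma_1(\mathbf z)$ be the same maximum restricted to $K=1$. An empty maximum is $0$. We write $\sigma(\mathcal A)$ and $\sigma_1(\mathcal A)$ for the maxima over $\mathbf z\in\mathcal A$.

*Notation:* $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\log T$. For a set $X$ of rounds, $D(X)=\sum_{t\in X}D_t$, and likewise for other sequences.

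## 4 SAMPLE PATH ANALYSIS AND RELATION WITH SPIRALS

We show that the decisions of any threshold split, up to a few errors, into sets that can be recognized online. The spiral number controls the sizes of these sets.

In all upper bounds we assume that $T\ge2$ is a power of two and that $\mathbf z$ has length $T$. To arrange this, round $T$ up and append copies of the last value with zero losses. The regret is unchanged. The appended rounds can enter only the last plateau of a spiral, so $\sigma$ and $\sigma_1$ grow by at most $\sqrt T$. Put $H=\log_2(2T)$.

***Windows and Cells.*** A *window* is a dyadic interval of rounds. Windows of level $i\in\{0,\dots,H-1\}$ have length $2^i$, and $B_i(t)$ is the one containing $t$. The two halves of a window are its children. For a window $B$ and $t\in B$, define
$$\kappa_B(t)=\#\{u\text{ before }B:z_u<z_t\}+\#\{u\text{ before }B:z_u\le z_t\}.$$
Rounds of $B$ with equal $\kappa_B$ form a *cell*. Let $r^-_B(t)$ count the earlier rounds in the cell of $t$ with value at most $z_t$. Let $r^+_B(t)$ count those with value at least $z_t$.

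For $t\in A$, consider the six numbers $(\kappa,r^-,r^+)$ for the window $A$ and for its parent. For the root, repeat its own triple. These numbers lie in $\{0,\dots,2T-1\}$ and are known when $z_t$ arrives. A *range* is the set of rounds of a window whose six numbers lie in six specified intervals.

***Fresh and Contested Rounds.*** The remaining definitions depend on a fixed threshold $\theta$ and are used only in the analysis. Round $t$ is *low* if $z_t<\theta$, and *high* otherwise. Round $t\in B$ is *fresh in $B$* if no round $u$ before $B$ satisfies $z_t\le z_u<\theta$ or $\theta\le z_u\le z_t$.

Let $\kappa_B^*=2\,\#\{u\text{ before }B:z_u<\theta\}$. The fresh rounds form exactly the cell $F(B)=\{\kappa_B=\kappa^*_B\}$. Rounds with $\kappa_B<\kappa_B^*$ are low, and rounds with $\kappa_B>\kappa_B^*$ are high.

Let $n^-(B)$ and $n^+(B)$ count the low and high rounds of $F(B)$, and let $m(B)$ be their minimum. A low fresh round has $r^-_B<n^-(B)$, and a high fresh round has $r^+_B<n^+(B)$. Given these two counts, the side of a fresh round is therefore determined unless it belongs to the *contested set*
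$$C(B)=\{t\in F(B):\ r^-_B(t)<n^-(B),\ r^+_B(t)<n^+(B)\}.$$

If $n^-(B)\le n^+(B)$, let $n(B)$ count the fresh rounds with $r_B^-<2m(B)$. Otherwise, let it count those with $r_B^+<2m(B)$. Then $n(B)\ge m(B)$ and $n(B)\ge|C(B)|$. Finally, put
$$c(B)=\min\{m(B),\sqrt{n(B)}\}.$$

**Lemma 1.** *If $A$ is a child of $B$, then $F(A)\subseteq F(B)$ and $C(A)\subseteq C(B)$.*

*Proof.* The first inclusion follows from the definition. Let $t\in C(A)$ be low; the high case is symmetric. Then $r_B^-(t)<n^-(B)$ holds automatically.

Consider a round $u$ counted by $r_B^+(t)$ but not by $r_A^+(t)$. It lies in $F(B)\setminus F(A)$. Suppose it is low, so that $z_t\le z_u<\theta$. If $u$ precedes $A$, then $t$ is not fresh in $A$. If $u\in A$, then $u$ is fresh in $A$ because $t$ is. Both cases are contradictions, so $u$ is high. Thus
$$r_B^+(t)-r_A^+(t)\le n^+(B)-n^+(A),$$
which gives $r_B^+(t)<n^+(B)$. □

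**Lemma 2.** *Summing over all windows,*
$$\sum_B c(B)=O\big(H^3(\sqrt T+\sigma(\mathbf z))\big),\qquad \sum_B\sqrt{m(B)}=O\big(H^2(\sqrt T+\sigma_1(\mathbf z))\big).$$

*Proof.* Take a window with $m=m(B)\ge1$, write $n=n(B)$, and suppose $n^-(B)\le n^+(B)$. Exactly $n-m$ high fresh rounds have $r_B^-<2m$. Cut them, in time order, into complete groups of $3m$.

Let $v$ be the $2m$-th smallest value in a group. The largest $m$ values of the group are at least $v$. Every member of a later group is below $v$, since otherwise it would have $r_B^-\ge2m$. There are also at least $m$ high fresh rounds in total. Hence the high fresh rounds contain
$$K_0=\max\{1,\lfloor (n-m)/(3m)\rfloor\}\ge n/(7m)$$
successive blocks of $m$ rounds, each strictly above the later blocks.

Let $M$ be the largest power of two that is at most $m$, and $K$ the largest that is at most $\min(K_0,M)$. Either $K=M>m/2$, or $KM>n/28$. In both cases $c(B)\le6\sqrt{KM}$. If $n^-(B)>n^+(B)$, the same argument applies with the order reversed. The *type* of $B$ consists of its level, this orientation, $K$, and $M$. There are at most $2H^3$ types.

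Suppose $N$ windows share a type with the first orientation. They are disjoint, so we can pair them consecutively in time. From the first window of each pair, take $K$ descending blocks of $M$ high fresh rounds. From the second, take a block of $M$ low fresh rounds.

By construction and freshness, each high block is strictly above all later chosen rounds, and each low block is strictly below them. A non-decreasing map collapses the blocks to a $(\lfloor N/2\rfloor,K,M)$-spiral when $N\ge2$. For the other orientation, a non-increasing map does so. Since $KM\le T$, we get $N\sqrt{KM}\le2\sigma(\mathbf z)+\sqrt T$. Summing over types proves the first bound.

For the second bound, take $K=1$ and let the type consist of the level and $M$ only. □

Call $B$ *open* if $m(B)>\sqrt{n(B)}$, and *closed* otherwise. Single-round windows are closed. Let $\mathcal T$ be the smallest tree that contains the root and both children of each of its open windows. For $A\in\mathcal T$ with parent $B$, put
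$$\mathrm{Dom}(A)=A\cap C(B),\qquad \rho(A)=\sqrt{n(B)}=c(B).$$
For the root, let $\mathrm{Dom}$ be the set of all rounds and let $\rho=\sqrt T$. Then $1\le\rho(A)\le\sqrt T$ and $|\mathrm{Dom}(A)|\le\rho(A)^2$. By Lemma 1, domains shrink along each branch. By Lemma 2,
$$\Psi:=\sum_{A\in\mathcal T}\rho(A)=O\big(H^3(\sqrt T+\sigma(\mathbf z))\big).\tag{1}$$

**Lemma 3.** *The rounds can be partitioned into sets $P_A,Q_A\subseteq\mathrm{Dom}(A)$, for $A\in\mathcal T$, each a disjoint union of at most two ranges. The set $\mathcal P=\bigcup_AP_A$ differs from the set of low rounds in at most $\sum_Bc(B)$ rounds.*

*Proof.* Each $\mathrm{Dom}(A)$ is a range that constrains only the parent's triple.

If $A$ is open, let $P_A$ and $Q_A$ be the low and high rounds of $\mathrm{Dom}(A)\setminus C(A)$. Within $\mathrm{Dom}(A)$, membership in $P_A$ means that either $\kappa_A<\kappa_A^*$, or $\kappa_A=\kappa_A^*$ and $r_A^+\ge n^+(A)$. The description of $Q_A$ is symmetric. The remaining set $C(A)$ is the union of the children's domains.

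If $A$ is closed, split $\mathrm{Dom}(A)$ by comparing $\kappa_A$ with $\kappa_A^*$. Put the fresh rounds in $P_A$ if $n^-(A)>n^+(A)$, and in $Q_A$ otherwise. This misplaces at most $m(A)=c(A)$ rounds. □

Spirals also force regret.

**Theorem 1.** *Let $\mathbf z$ have length $n\le T$. Every algorithm has regret at least $\frac1{64}\max\{\sqrt n,\sigma(\mathbf z)\}$ on some minor of $\mathbf z$, with $\Lambda_t\equiv\frac12$ and suitable $\Phi_t\in\{0,1\}$. Under full feedback, the same holds with $\sigma_1$ in place of $\sigma$.*

*Proof.* See Appendix A. □

## 5 THE REINVEST-HI ALGORITHM

### 5.1 Algorithm Design

A device that knew the sets of Lemma 3 could learn separately on each, with total regret about $\Psi$. These sets depend on $\theta$, however, and exploring every candidate is too expensive.

Reinvest-HI starts with very little exploration. When a cell appears profitable in the first half of a window, a fraction of that profit pays for exploring the same cell in the second half. The algorithm runs several *layers*, each with its own fraction $\lambda\in(0,\frac12]$. We first describe one layer, facing gains $D_t\in[-1,1]$.

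***Forecasts.*** A *test* is a range whose six intervals are dyadic. The learning rates are $\eta\in\{2^{-j}/8:0\le j<H\}$. Each test $X$ and rate $\eta$ have two weights $w^\pm(X,\eta)$, initially $1$. Given a budget $\beta_t\in(0,1]$, compute
$$W^+=\sum_{X\ni t}\ \sum_{\eta\le\beta_t/8}\eta\,w^+(X,\eta),\qquad W^-=\sum_{X\ni t}\sum_\eta\eta\,w^-(X,\eta).\tag{2}$$
These determine a forecast $\mu_t$ of $D_t$ and an offloading probability $p_t$. If $W^+>W^-$, set $\mu_t=p_t=1$. Otherwise, set
$$p_t=\max\Big\{\frac{W^+}{W^-},\frac{\beta_t}{1+\beta_t}\Big\},\qquad \mu_t=-\beta_t\Big(\frac1{p_t}-1\Big)\in[-1,0].\tag{3}$$
The *income* of the round is $I_t=\max(\mu_t,0)$.

***Budgets.*** For $t$ in the second half of $B$, let $\mathrm{Inc}_B(t)$ be the income earned by the cell of $t$ during the first half. For $t$ in the first half, let it be $0$. This income is spread over the cell using the shares
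$$\mathrm{sh}_B(t)=\sum_{\pm}\sum_{j=0}^{H-1}\frac{\mathbb 1(r^\pm_B(t)<2^j)}{\#\{u\le t\text{ in the cell of }t:\ r_B^\pm(u)<2^j\}},$$
where terms with zero numerator are omitted.

When a window $B$ begins, draw an independent $\xi_B\in[1,T]$ with $\mathbb P(\xi_B\ge x)=1/x$ for $1\le x\le T$. These multipliers occasionally concentrate exploration on one window. With $\lambda'=\lambda/(2H^5)$, set
$$e_{t,i}=\frac1{\sqrt T}+\lambda'\sum_{j>i}\mathrm{Inc}_{B_j(t)}(t)\,\mathrm{sh}_{B_j(t)}(t),\qquad \beta_t=\min\Big\{1,\sum_{i=0}^{H-1}\xi_{B_i(t)}\,e_{t,i}\Big\}.\tag{4}$$

**Algorithm 1: One layer, with parameter $\lambda$**

In each round $t$:

1. Observe $z_t$ and compute $\beta_t$, $\mu_t$, and $p_t$ as above.
2. Draw $O_t\sim\mathrm{Bernoulli}(p_t)$. If $O_t=0$, end the round.
3. Request offloading and observe $D_t$.
4. Multiply each $w^+(X,\eta)$ appearing in (2) by $1+\eta(D_t-\mu_t)/p_t$.
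5. Multiply each $w^-(X,\eta)$ appearing in (2) by $1-\eta(D_t-\mu_t)$.

***Stacking the Layers.*** Reinvest-HI runs layers $j=1,\dots,H-1$ with independent coins and $\lambda_j=2^{j-H}$. It offloads if any layer requests it. Layer $j$ faces the residual gains
$$D^{(j)}_t=D_t\prod_{i<j}\big(1-O_t^{(i)}\big).$$
A layer uses feedback only from its own requests, so later layers never affect earlier ones.

### 5.2 Regret Analysis

Lemmas 4–7 concern one layer facing a fixed gain sequence. Put $\Gamma=600(2H)^6\ln(4T)$.

**Lemma 4.** *We have $p_t\mu_t\ge I_t-\beta_t$. Moreover, the following hold for all $A\in\mathcal T$ and $S\in\{P_A,Q_A\}$.*

*(a) Always, $\sum_{t\in S}O_t(\mu_t-D_t)\le\Gamma\rho(A)$.*

*(b) On one event $\mathcal E_1$ of probability at least $1-1/T$, for every $g\in[1,T]$: if $\beta_t\ge1/g$ throughout $S$, then $D(S)-I(S)\le\Gamma(g+\rho(A))$.*

*Proof.* The first claim follows from the definition of $p_t$ and $\mu_t$.

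In round $t$ the total weight changes by $O_t(D_t-\mu_t)(W^+/p_t-W^-)$. If the last factor is positive, then $\mu_t=1$. If it is negative, then $\mu_t=-1$. So the total weight never increases. Since $p_t\ge\beta_t/2$, all multipliers lie in $[\frac12,\frac32]$. There are at most $2T(4T)^6$ tests, so each weight stays in $(0,(4T)^8]$.

Using $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, the bound on $w^-(X,\eta)$ gives
$$\sum_{t\in X}O_t(\mu_t-D_t)\le 8\ln(4T)/\eta+4\eta|X|.\tag{5}$$

Next let $\eta\le\beta_t/8$ and $y=\eta O_t(D_t-\mu_t)/p_t$. We have $(1+y)^{-1}\le1-y+2y^2$ and $1/p_t=1+(I_t-\mu_t)/\beta_t$. Taking the expectation over $O_t$,
$$\mathbb E\big[(1+y)^{-1}\big]\le\exp\big(-\eta(D_t-\mu_t)+8\eta^2/p_t\big)\le\exp\big(-\eta(D_t-I_t)+8\eta^2\big).$$
Therefore, with the sum running over the rounds so far,
$$\frac1{w^+(X,\eta)}\exp\Big(\sum_{t\in X:\ \beta_t\ge8\eta}\big[\eta(D_t-I_t)-8\eta^2\big]\Big)$$
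is a nonnegative supermartingale that starts at $1$. Let $\mathcal E_1$ be the event that all these supermartingales end at most $(4T)^9$. Markov's inequality and a union bound give $\mathbb P(\mathcal E_1)\ge1-1/T$. On $\mathcal E_1$, whenever $\beta_t\ge8\eta$ throughout $X$,
$$D(X)-I(X)\le17\ln(4T)/\eta+8\eta|X|.\tag{6}$$

The set $S$ is a disjoint union of at most $2(2H)^6$ tests, each of size at most $\rho(A)^2$. For (a), sum (5) with $1/(8\eta)$ equal to $\rho(A)$ rounded up to a power of two. For (b), sum (6) with $\max(g,\rho(A))$ rounded up in the same way. □

**Lemma 5.** $\ \mathbb E\sum_t\beta_t\le H^2\sqrt T+\lambda\,\mathbb E\sum_tI_t$.

*Proof.* The shares in a cell form $2H$ harmonic sums, each at most $1+\ln T\le H$. Every round lies in $H$ cells. Hence, for each $i$,
$$\sum_te_{t,i}\le\sqrt T+2H^3\lambda'\sum_tI_t.$$
The quantity $e_{t,i}$ depends only on $\mathbf z$ and on income earned before $B_i(t)$ begins. It is therefore independent of $\xi_{B_i(t)}$, whose mean is $1+\ln T\le H$. Summing over the $H$ levels proves the claim. □

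The next lemma is the central step. It shows that the layer's income accounts for almost all of the gain available on $\mathcal P$. One chance discovery funds nearby exploration, which produces further discoveries.

**Lemma 6.** $\ D(\mathcal P)-\mathbb E[I(\mathcal P)]\le40\,\Gamma H^8\Psi/\lambda$.

*Proof.* Fix a level $i$ and a power of two $g\in[1,T]$. In Steps 1–3, a *node* means a member of $\mathcal T$ of level at least $i$.

*Step 1: Units and funding.* A *unit* is a node $U$ of level $i$ with
$$D(P_U)\ge\Gamma\rho(U)+(\Gamma+1)g.$$
It is *covered* if $\beta_t\ge1/g$ throughout $P_U$, and *missed* otherwise. On $\mathcal E_1$, a covered unit has $I(P_U)\ge g$.

A node $A$ is *funded* if $e_{t,i}\ge1/\rho(A)$ throughout $\mathrm{Dom}(A)$. The root is funded. We use two further facts.

- **(F1)** If $A$ is funded and a unit $U\subseteq A$ has $\xi_U\ge\rho(A)/g$, then $U$ is covered.
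- **(F2)** On $\mathcal E_1$, if a first child $A$ contains at least $\rho(A)/(\lambda'g)$ covered units, then its sibling is funded.

Fact (F1) follows from (4) and $P_U\subseteq\mathrm{Dom}(A)$.

For (F2), let $B$ be the parent. The covered units earn income at least $\rho(A)/\lambda'$ inside $\mathrm{Dom}(A)\subseteq F(B)$. For $t\in C(B)$, consider the term of $\mathrm{sh}_B(t)$ with $m(B)\le2^j<2m(B)$ and with the sign used to define $n(B)$. This term is at least $1/n(B)=1/\rho(A)^2$. Hence $e_{t,i}\ge1/\rho(A)$ on the sibling's domain. Siblings have the same $\rho$, so (F2) follows.

*Step 2: A scan.* Give each node the mass $\omega(A)=4H\rho(A)/(\lambda'g)$. Let $\bar\omega(A)$ be the total mass of the nodes contained in $A$, including $A$. For a unit $U\subseteq A$, let $f(A,U)$ be the total mass of the nodes strictly inside $A$ that end no earlier than $U$ does.

Call $U$ *rich in $A$* if every node $A'$ with $U\subseteq A'\subsetneq A$ contains at least $f(A',U)+\omega(A')$ units from $U$ onward, counting $U$. Richness does not depend on the layer's coins.

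Scan the units of $A$ in time order. At the current unit $U$, act as follows.

- If $U$ is not rich in $A$, take the smallest violating $A'$ and *skip* all its units from $U$ onward.
- If $U$ is rich and $\xi_U<\rho(A)/g$, record a *failure* and move to the next unit.
- If $U$ is rich and $\xi_U\ge\rho(A)/g$, *stop*.

Each rich unit visited stops the scan independently with probability $\min(1,g/\rho(A))$. So more than $\omega(A)$ failures occur with probability at most $e^{-4H}$. There are at most $2TH^2$ triples $(A,i,g)$. Hence, on an event $\mathcal E_2$ of probability at least $1-1/T$, every scan has at most $\omega(A)$ failures.

*Step 3: On $\mathcal E_1\cap\mathcal E_2$, a funded node $A$ contains at most $\bar\omega(A)$ missed units.* We use induction on the level of $A$.

First suppose that $U$ is covered and rich in $A$. Let $U=A_0\subset A_1\subset\dots\subset A_d=A$ be the chain of its ancestors. We show, for $j=0,\dots,d$, that $A_j$ has at most $f(A_j,U)$ missed units from $U$ onward. This holds for $j=0$. Suppose it holds for some $j<d$.

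If $A_j$ is a second child, passing to $A_{j+1}$ adds no later units and does not decrease $f$. If $A_j$ is a first child, richness shows that it contains at least $\omega(A_j)$ covered units. By (F2), its sibling $A'$ is funded. The induction on levels then bounds the missed units of $A'$ by $\bar\omega(A')$. Since
$$f(A_j,U)+\bar\omega(A')\le f(A_{j+1},U),$$
the statement holds for $j+1$.

Now consider the scan of the funded node $A$. A skip at $U$ with violating node $A'$ passes over fewer than $f(A',U)+\omega(A')$ units. This is at most the mass of the nodes strictly inside $A$ that end between the end of $U$ and the end of $A'$, inclusive. Different skips use disjoint time intervals.

If the scan stops at $U$, then $U$ is covered by (F1). At most $f(A,U)$ units are missed from there on. The nodes counted in $f(A,U)$ end after all the intervals used by skips. Thus the skipped units and these final misses together number at most $\bar\omega(A)-\omega(A)$. Adding the failures completes the induction.

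*Step 4: Summation.* Apply Step 3 to the root. For each pair $(i,g)$, at most $4H\Psi/(\lambda'g)$ units are missed.

For $A\in\mathcal T$, let $x_A=D(P_A)-I(P_A)$. If $x_A<\Gamma\rho(A)+\Gamma+1$, then $x_A\le3\Gamma\rho(A)$. Otherwise, let $g$ be the largest power of two with $x_A\ge\Gamma\rho(A)+(\Gamma+1)g$. Then $g\le T$, and $A$ is a unit for this $g$. By Lemma 4(b) it is missed. By maximality, $x_A\le\Gamma\rho(A)+4\Gamma g$.

There are $H^2$ pairs $(i,g)$. So on $\mathcal E_1\cap\mathcal E_2$,
$$\sum_Ax_A\le3\Gamma\Psi+16\Gamma H^3\Psi/\lambda'\le38\,\Gamma H^8\Psi/\lambda.$$
Since $\sum_Ax_A\le T$ always, the complementary event adds at most $2$ to the expectation. □

We now compare the gain left on $\mathcal P$ with the gain collected elsewhere. Define
$$Y=D(\mathcal P),\qquad Y'=\sum_{t\in\mathcal P}(1-O_t)D_t,\qquad G=\sum_{t\notin\mathcal P}O_tD_t.$$

**Lemma 7.** $\ \mathbb E[2\lambda Y'-G]\le\lambda Y+43\,\Gamma H^8\Psi$.

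*Proof.* Let $a$ and $b$ be the expected incomes on $\mathcal P$ and on its complement. By the first claim and part (a) of Lemma 4,
$$\mathbb EY'\le Y-a+\mathbb E\sum_{t\in\mathcal P}\beta_t+\Gamma\Psi,\qquad \mathbb EG\ge b-\mathbb E\sum_{t\notin\mathcal P}\beta_t-\Gamma\Psi.$$
Using $2\lambda\le1$, Lemma 5, $b\ge0$, and $\sqrt T\le\Psi$,
$$\begin{aligned}\mathbb E[2\lambda Y'-G]&\le2\lambda(Y-a)-b+\lambda(a+b)+H^2\sqrt T+2\Gamma\Psi\\&\le\lambda Y+\lambda(Y-a)+3\Gamma\Psi.\end{aligned}$$
Lemma 6 bounds $\lambda(Y-a)$. □

**Theorem 2.** *For every $\mathbf z$ and $\mathbf J$ fixed in advance, Reinvest-HI has regret*
$$O\big((\sqrt T+\sigma(\mathbf z))\log^{19}T\big).$$
*It uses $\mathrm{polylog}(T)$ comparisons, arithmetic operations, and random draws per round.*

*Proof.* Construct $\mathcal P$ for the best threshold. Put
$$Y_j=D^{(j)}(\mathcal P)\quad(1\le j\le H),\qquad G_j=\sum_{t\notin\mathcal P}O_t^{(j)}D_t^{(j)}\quad(1\le j<H).$$
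The algorithm's total gain is $Y_1-Y_H+\sum_jG_j$. By Lemma 3, the threshold's gain is at most $Y_1+\sum_Bc(B)$. The regret is therefore at most
$$\mathbb E\Big[Y_H-\sum_jG_j\Big]+\sum_Bc(B).$$

Conditional on the coins of earlier layers, $D^{(j)}$ is a fixed sequence. With $\lambda_{j+1}=2\lambda_j$, Lemma 7 gives
$$\mathbb E[\lambda_{j+1}Y_{j+1}-\lambda_jY_j-G_j]\le43\,\Gamma H^8\Psi.$$
These inequalities telescope. Since $\lambda_H=1$ and $\lambda_1Y_1\le1$, we obtain
$$\mathbb E\Big[Y_H-\sum_jG_j\Big]\le1+43\,\Gamma H^9\Psi.$$
The regret bound follows from (1), Lemma 2, and $\Gamma=O(H^7)$.

For the running time, keep order-statistic trees for all past values and for each current window. They give $\kappa$ and $r^\pm$ in polylogarithmic time. A round belongs to $O(H^7)$ tests and $H$ cells. Weights and cell counters are created on first use and stored in balanced search trees. □

Theorems 1 and 2 together give the characterization.

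**Corollary 1.** *For every minor-closed assumption $\mathcal A$,*
$$R^*(\mathcal A)=\tilde\Theta\big(\sqrt T+\sigma(\mathcal A)\big).$$
*The hidden factors do not depend on $\mathcal A$, and Reinvest-HI attains the rate without knowing $\mathcal A$.*

## 6 HIL WITH FULL FEEDBACK

With full feedback, only spirals with $K=1$ matter.

**Theorem 3.** *With full feedback, one algorithm has regret $\tilde O(\sqrt T+\sigma_1(\mathbf z))$ for all $\mathbf z$ and $\mathbf J$. Hence $R^*_{\rm full}(\mathcal A)=\tilde\Theta(\sqrt T+\sigma_1(\mathcal A))$ for every minor-closed $\mathcal A$.*

*Proof.* Use the sums (2) with $\beta_t=1$. Keep one more weight $v$, initially $1$, with rate $\eta_0=1/(4\sqrt T)$. Let $x=(W^+-W^-)/(\eta_0v)$, and set
$$(\mu_t,p_t)=\begin{cases}(1,1)&x>1,\\(0,x)&0\le x\le1,\\(-1,0)&x<0.\end{cases}$$
Offload with probability $p_t$. Multiply the weights $w^\pm$ in (2) by $1\pm\eta(D_t-\mu_t)$, and multiply $v$ by $1-\eta_0p_t(D_t-\mu_t)$.

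The total weight changes by $\eta_0v(D_t-\mu_t)(x-p_t)\le0$. The argument for (5) then gives
$$|D(X)-\mu(X)|\le\Gamma\sqrt{|X|}\ \text{ for every range }X,\qquad \sum_tp_t(\mu_t-D_t)\le\Gamma\sqrt T.$$
Let $h_t=\mathbb 1(z_t<\theta)$. Since $(h_t-p_t)\mu_t\le0$, the regret against $\theta$ satisfies
$$\sum_t(h_t-p_t)D_t\le\sum_th_t(D_t-\mu_t)+\Gamma\sqrt T.$$

For each window $A$, let $E_A=\{\kappa_A\le\kappa_A^*\}$ if $n^-(A)>n^+(A)$, and $E_A=\{\kappa_A<\kappa_A^*\}$ otherwise. This set differs from the low rounds of $A$ in $m(A)$ rounds. In particular, it is exact for single-round windows. Writing $B$ for the parent of $A$, we have the telescoping identity
$$h=\mathbb 1_{E_{\rm root}}+\sum_{A\ne\rm root}\big(\mathbb 1_{E_A\setminus E_B}-\mathbb 1_{(E_B\cap A)\setminus E_A}\big).$$
Each set in the sum is a range of size at most $m(A)+m(B)\le2m(B)$. The regret is thus $O\big(\Gamma(\sqrt T+\sum_B\sqrt{m(B)})\big)$. Lemma 2 gives the upper bound, and Theorem 1 gives the lower bound. □

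**Corollary 2.** *Every minor-closed assumption satisfies*
$$R^*(\mathcal A)=\tilde O\big(T^{1/3}R^*_{\rm full}(\mathcal A)^{2/3}\big).$$
*If $\mathcal A$ consists of the minors of a $(q,q,q)$-spiral and $T=q^2(q+1)$, then $R^*(\mathcal A)=\tilde\Theta(T^{2/3})$ and $R^*_{\rm full}(\mathcal A)=\tilde\Theta(\sqrt T)$.*

*Proof.* A $(k,K,M)$-spiral contains a $(k,1,M)$-spiral. Since $K\le M$, we have $(k\sqrt{KM})^3\le(kKM)(k\sqrt M)^2$. Hence $\sigma^3\le T\sigma_1^2$, which proves the first claim.

In the example, $\sigma\ge q^2$. A $(k,1,M)$-spiral minor yields $k$ successive, strictly increasing blocks of $M$ rounds in the original sequence. The original high plateaus form a non-increasing sequence, so at most one block meets them. The other blocks lie in the low plateaus. Thus $k-1\le q$ and $(k-1)M\le q^2$. It follows that $\sigma_1\le2\sqrt T$. □

## 7 CONSEQUENCES FOR THE HIL PROBLEM

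The qualitative answer to the question in [1] needs less than minor-closure. Let $s(\mathbf z)$ be the largest $k$ for which $\mathbf z$ has a $(k,1,1)$-spiral as a subsequence, or $0$ if there is none.

**Corollary 3.** *Suppose each assumption $\mathcal A_T$ is closed under subsequences and under relabellings of the values that preserve their strict order. Then $R^*(\mathcal A_T)=o(T)$ if and only if $s_T:=\max_{\mathbf z\in\mathcal A_T}s(\mathbf z)=o(T)$.*

*Proof.* Starting from a spiral, the construction in Appendix A uses only these two operations. Hence $R^*(\mathcal A_T)\ge s_T/64$.

For the converse we must avoid logarithmic factors, so we count experts as in [3]. Fix $\theta$, and call $t$ a *record* if it is fresh in the window $\{t\}$. The side of any other round is implied by the sides of earlier rounds.

A high record lies above all later records, and a low record lies below them. So the side changes at most $2s_T+1$ times along the records. The first side and the times of these changes specify an online rule that reproduces $\theta$. The number of such rules is
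$$N\le2\sum_{j\le2s_T+1}\binom Tj=e^{o(T)}.$$
Hedge with forced offloading at rate $\epsilon$ has regret at most $\epsilon T+\eta T/(2\epsilon)+(\ln N)/\eta$ against $N$ experts [10, Chapter 6]. With suitable $\epsilon$ and $\eta$, this is $o(T)$. □

The spiral number is easy to bound in familiar settings.

**Corollary 4.** *Reinvest-HI has the following expected regret, for oblivious losses that may depend on the entire confidence sequence.*

*(a) $\tilde O(\sqrt{TN_T})$ if the sequence has $N_T$ distinct values.*

*(b) $\tilde O(\sqrt T)$ if the values are exchangeable, and in particular if they are i.i.d.*

*(c) $\tilde O(\sqrt{T/\alpha})$ if the law of each $Z_t$, given the earlier values, has density at most $1/\alpha$ with respect to one unknown probability measure.*

*The bounds remain valid on any subsequence selected with knowledge of all the values.*

*Proof.* For (a), a spiral minor has $k\le N_T$ and $kKM\le T$. Hence $\sigma\le\sqrt{TN_T}$.

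For (b) and (c), we use the usual first-moment argument for monotone subsequences, taking $\alpha=1$ in (b). The high plateaus of a spiral minor give $k$ successive, strictly monotone blocks of $q=KM$ rounds.

Fix the rounds and the direction. Under exchangeability this pattern has probability at most $(q!)^k/(kq)!$. Under (c), the joint density of the chosen values with respect to the product measure is at most $\alpha^{-kq}$. The probability that the pattern occurs for some choice of rounds is therefore at most
$$\binom T{kq}\frac{(q!)^k}{\alpha^{kq}(kq)!}\le\Big(\frac{e^2T}{\alpha k^2q}\Big)^{kq}.$$
If $k\sqrt q\ge4\sqrt{T/\alpha}$, this is at most $2^{-4\sqrt T}$. A union bound over $k$, $q$, and the direction gives $\mathbb E\,\sigma(\mathbf Z)=O(\sqrt{T/\alpha})$.

Finally, passing to a subsequence cannot increase $\sigma$. □

## 8 CONCLUSION

For minor-closed assumptions and oblivious adversaries, the spiral number determines the minimax regret of HIL up to polylogarithmic factors. One algorithm attains all these rates. Spirals with one high plateau per turn account for the regret under full feedback. Longer descents account for the additional cost of not observing accepted samples.

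Two questions remain open. We have not determined the rate under one-sided feedback for assumptions that are not closed under order reversal, although Theorem 2 and Corollary 3 still apply to them. Also, Lemma 6 needs the gains to be fixed in advance, so it does not cover losses that react to the device's decisions.

## A PROOF OF THEOREM 1

We construct random instances, drawn before play begins. Some realization has regret at least the average.

***The Term $\sqrt n$.*** The constant sequence $z_t\equiv\frac12$ of length $n$ is a minor of $\mathbf z$. Let the $\Phi_t$ be independent fair bits. Every algorithm has expected loss $n/2$, while the best threshold has loss $\min(n/2,\sum_t\Phi_t)$. By Khintchine's inequality, the expected regret is
$$\tfrac12\,\mathbb E\Big|\sum_t\big(\Phi_t-\tfrac12\big)\Big|\ge\frac{\sqrt n}{4\sqrt2}.$$

***The Instance for a Spiral.*** Take a $(k,K,M)$-spiral minor. Independently for each turn, draw $V$ uniformly from $\{0,\dots,K\}$. Keep the first $V$ high plateaus of the turn and its low plateau.

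Relabel the kept plateaus by bisection. Start with the interval $(0,1)$, and give each plateau the midpoint of the current interval. Continue in the lower half after a high plateau, and in the upper half after a low one. This preserves the order of the values, so the result is a minor of $\mathbf z$.

Let $\delta=\frac14\sqrt{K/M}\le\frac14$. Given the sequence, draw the bits $\Phi_t$ independently, with mean $\frac12+\delta$ on low plateaus and $\frac12-\delta$ on high plateaus. A threshold in the final interval offloads exactly the low plateaus. The expected regret against it is $\delta$ times the expected number of offloaded high rounds and accepted low rounds.

***One Turn.*** Condition on everything before the turn, and number its plateaus from $0$. The values of plateaus $0,\dots,i$ are the same for all $V\ge i$.

Let $\mathbb P_i$ be the law of play given $V=i$. Let $\mathbb P_\infty$ be the law when all $K+1$ plateaus have losses of the high kind. Let $N_i$ count the offloads in plateau $i$, and put $n_i=\mathbb E_\infty N_i$. If $V>i$, play through plateau $i$ has law $\mathbb P_\infty$. So plateau $i$ contributes regret
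$$\delta\Big[\frac{K-i}{K+1}\,n_i+\frac{M-\mathbb E_iN_i}{K+1}\Big].\tag{7}$$

Through plateau $i$, the laws $\mathbb P_\infty$ and $\mathbb P_i$ differ only in the bits observed on that plateau. By the chain rule, their relative entropy is
$$n_i\cdot2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2n_i.$$

Take $i\le(K-1)/2$. If $n_i>M/(4K)$, the first term of (7) is at least $\delta M/(8K)$. Otherwise the relative entropy is at most $\frac14$, and Pinsker's inequality gives
$$\mathbb E_iN_i\le M/4+M/\sqrt8\le2M/3.$$
The second term of (7) is then at least $\delta M/(6K)$.

There are at least $K/2$ such indices. Each turn therefore contributes at least $\delta M/16=\sqrt{KM}/64$. Summing over the $k$ turns gives $k\sqrt{KM}/64$.

***Full Feedback.*** Take $K=1$ and $i=0$. The relative entropy is now at most $16\delta^2M=1$, so $\mathbb E_0N_0\le n_0+M/\sqrt2$. Then (7) is at least $\frac12\delta M(1-1/\sqrt2)\ge\sqrt M/64$. Summing over the turns completes the proof. □
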